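# Minimum Representation Clustering with Many Disjoint Groups: Approximation at Threshold One Half

Claude

*Autonomous unpublished manuscript*

## Abstract

When clusters act as constituencies, a demographic group benefits from a cluster only if its share of that cluster is large enough. Minimum representation fairness, due to Lawless and Günlük, asks for $K$ nonempty clusters such that each group $g$ has a share of at least $\alpha$ in at least $\beta_g$ of them. Their heuristic solves NP-hard subproblems and has no cost guarantee, and they asked for polynomial-time methods with approximate fairness.

We give such a method for majority thresholds $\alpha>1/2$, any number of disjoint groups, and unrestricted cluster sizes. Our randomized polynomial-time algorithm returns exactly $K$ clusters, and each group $g$ makes up at least half of $\beta_g$ of them. For fixed $\alpha$ and $n$ points, its cost is within a factor $O(\log^4 n)$ of the best $\alpha$-fair clustering for $k$-means, and within $O(\log K)$ for $k$-medians.

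For $\alpha\le 3/4$ the share one half is optimal: guaranteeing any larger share with any finite cost ratio is NP-hard, even on a line. For $\alpha\le1/3$, or for overlapping groups, the same hardness holds for every fixed positive share.

## 1 Introduction

Clustering is sometimes used to divide people into units that then make decisions, such as constituencies that each elect one member of a committee. Influence in such a unit is not proportional to numbers. A group that forms 30% of every constituency may elect nobody, although the usual proportional notions of fair clustering would regard this outcome as ideal.

Lawless and Günlük [15] addressed this by requiring each group to reach a share $\alpha$ in a prescribed number of clusters, which we call its *seats*. Their experiments use $\alpha=0.51$. Their algorithm, MiniReL, alternates between recomputing centers and solving an NP-hard assignment problem, and it stops at a local optimum. They left open the design of polynomial-time methods that guarantee approximate fairness.

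This paper determines how much of the threshold such a method must give up if it is to keep every seat, use no extra cluster, and have a bounded cost ratio. For disjoint groups and $\alpha=0.51$, the answer is exactly one percentage point. In polynomial time we can give every group at least 50% of each of its seats, at a cost within a polylogarithmic factor of the best clustering that gives it 51%. Guaranteeing 50.001% with any finite ratio is NP-hard.

A small example shows what changes at one half. Suppose that a town has five groups of equal size and two clusters, and that groups $g$ and $h$ are each owed a seat. At any threshold above one half this is impossible, because $g$ and $h$ together form only 40% of the town. At one half they can share a cluster equally, and the other cluster can take everyone else. Thus two seats of different groups can be traded for one unconstrained cluster. We use this trade to turn a packing problem into a nonbipartite matching problem.

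### 1.1 Minimum Representation Fair Clustering Problem

Let $\mathcal X$ be a set of $n$ points with a metric $d$, where distinct points may coincide. A *clustering* is a partition of $\mathcal X$ into exactly $K\geq 2$ nonempty clusters $C_1,\dots,C_K$ with centers $c_1,\dots,c_K$. Its cost is
$$\sum_{k=1}^K\sum_{x\in C_k}d(x,c_k)^p .$$
In *$k$-means*, $p=2$, the points lie in $\mathbb R^m$, and the centers are arbitrary. In *$k$-medians*, $p=1$, the metric is arbitrary, and each center belongs to its cluster.

Each group $g$ has a set of members $X_g\subseteq\mathcal X$ and an integer quota $\beta_g\ge0$. Unless stated otherwise, the groups are disjoint. Points in no group are collected into one further group with quota zero.

**Definition 1 (Minimum representation fairness [15]).** A cluster $C$ is an *$\alpha$-seat* of $g$ if $|C\cap X_g|\ge\alpha|C|$. A clustering is *$(\alpha,\boldsymbol\beta)$-fair* if every group $g$ has at least $\beta_g$ $\alpha$-seats. The least cost of such a clustering is $\mathrm{OPT}_\alpha$, which is infinite if none exists.

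This is the model of [15] without its optional restrictions on cluster sizes and on which groups may hold which clusters. In particular, both the optimum and our output may contain clusters of one or two points.

**Theorem 1.** *Let $\alpha=\frac12+\delta$ with $0<\delta\le\frac12$. Suppose that the groups are disjoint and that an $(\alpha,\boldsymbol\beta)$-fair clustering exists. There is a randomized algorithm that, with probability at least $1-2^{-n}$, returns a $(\frac12,\boldsymbol\beta)$-fair clustering of cost at most*

- *$O(\delta^{-11}\log^4 n)\cdot\mathrm{OPT}_\alpha$ for $k$-means, and*
- *$O(\delta^{-3}\log K)\cdot\mathrm{OPT}_\alpha$ for $k$-medians.*

*Its running time is polynomial in the input size and $1/\delta$. The number of clusters, the number of groups and the dimension are all part of the input.*

We work under these hypotheses until Section 4. They imply $K\le n$ and $\beta_g\le|X_g|$. No cluster is an $\alpha$-seat of two groups, so they also imply
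$$F:=K-\sum_g\beta_g\ge0 .$$

### 1.2 Related Work

The closest work is [15] and its extended version [16]. The latter adds $k$-medians and rounds fractional assignments with a small additive violation once the centers and seats have been fixed. It also shows that assigning points fairly to the centers of an optimal unconstrained clustering can be arbitrarily expensive. Neither paper bounds the cost of its output relative to $\mathrm{OPT}_\alpha$.

A larger literature, starting with Chierichetti et al. [8], imposes the same proportion bounds on every cluster. There one can reuse unconstrained centers and obtain constant ratios with additive violations [5, 6]. Tree embeddings have been applied to constraints of this kind in [3, 11, 20]. For example, Dai, Makarychev and Vakilian [11] obtain an $O(\log K)$ ratio for $k$-medians in time exponential in the number of groups. General methods for constrained clustering [4, 7] take time exponential in $K$. Matroid median [14] and diversity-aware clustering [19] place quotas on the centers but do not restrict the composition of clusters.

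Our proofs use the tree embedding of Fakcharoenphol, Rao and Talwar [12], the exact matching algorithm of Mulmuley, Vazirani and Vazirani [18], and matching gadgets of the kind used for graph factors [10]. The partition in Section 3.2 combines ball growing [2] with rounding on a forest in the style of Lenstra, Shmoys and Tardos [17]. Its plan is to pack sets with small boundary and then assign the leftover points to them. This plan comes from the construction of Følner tilings [9].

### 1.3 Main Contributions

- For disjoint groups and fixed $\alpha>1/2$, we give polylogarithmic approximations that keep every seat at threshold one half (Theorem 1).
- We reduce the problem on a hierarchical partition to matching with one budget constraint, losing a factor that depends only on $\alpha$ (Theorem 2). This avoids any exponential dependence on the number of groups.
- We construct hierarchies in which every individual set has a small boundary (Lemma 7). This lets the reduction handle squared distances.
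- We show that one half is the best achievable threshold when $1/2<\alpha\le3/4$, unless $\mathrm{NP}=\mathrm{RP}$. We also show that the hypotheses $\alpha>1/2$ and disjointness cannot be dropped from Theorem 1 (Theorem 9).

Section 2 presents the matching framework, Section 3 constructs the hierarchies, and Section 4 gives the hardness results. Proofs are in the appendices.

## 2 Matching Framework

**Definition 2 (Hierarchy).** A *hierarchy* is a rooted tree whose nodes are nonempty subsets of $\mathcal X$. The root is $\mathcal X$, and the children of a non-leaf node partition it. A node may have a single child. Each node $v$ has a number $\lambda_v$ such that $d(x,y)^p\le\lambda_v$ for all $x,y\in v$. We require $\lambda_v=0$ at the leaves and $\lambda_v\le\lambda_{\mathrm{parent}(v)}/2$.

The *weight* of a non-root node is $w(v)=|v|\,\lambda_{\mathrm{parent}(v)}$, and the root has infinite weight. Summing a geometric series gives
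$$\sum_{u\text{ a proper descendant of }v}w(u)\;\le\;2|v|\lambda_v\;\le\; w(v). \tag{1}$$

For the analysis, fix an $(\alpha,\boldsymbol\beta)$-fair clustering $\mathcal C^*$ and put $\eta=\delta/20$.

**Definition 3 (Defect).** A node $v$ is *good* if some union $Y$ of clusters of $\mathcal C^*$ satisfies $|Y\triangle v|\le\eta|v|$. Otherwise it is *bad*. The *defect* $B$ of the hierarchy is the total weight of its bad nodes.

The root is always good. The algorithm does not know which other nodes are good.

**Theorem 2.** *Given a hierarchy of defect $B$, Algorithm 1 runs in randomized polynomial time. With probability at least $1-2^{-2n}$ it returns a $(\frac12,\boldsymbol\beta)$-fair clustering of cost at most $600B/\delta^2$, in which every center belongs to its cluster.*

### 2.1 Labels and Gadgets

Fix a cutoff $\tau\in[\frac12+\frac\delta3,\ \frac12+\frac{2\delta}3]$. A node $v$ has *label* $g$ if $|v\cap X_g|\ge\tau|v|$. It has at most one label, and it is *mixed* if it has none. Write $\varphi(v)=\max_g|v\cap X_g|/|v|$.

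For each non-leaf node $v$ we define one or two sets of children, called its *classes*.

- If $v$ has label $g$, its only class consists of its children with label $g$.
- If $v$ is mixed, let $M_g$ be the total size of its children with label $g$, and let $M=|v|-\max_gM_g$.
  - If the mixed children have total size at least $M/2$, they form the only class.
  - Otherwise there are two classes. Go through the labels, adding all children with the current label to the class of smaller total size.

Every class of $v$ is nonempty and has total size at least
$$\tfrac14\,|\varphi(v)-\tau|\,|v|. \tag{2}$$
Indeed, if $v$ is labeled, its class is nonempty by averaging. If that class holds a fraction $a$ of $v$, then $\varphi(v)\le a+\tau$. If $v$ is mixed, then $\varphi(v)|v|\ge\tau\max_gM_g$, which gives $M\ge(\tau-\varphi(v))|v|>0$. When there are two classes, their sizes differ by at most $\max_gM_g$ and sum to more than $\max_gM_g+M/2$. So each exceeds $M/4$.

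In each class, *designate* one largest child. Keep only the tree edges that lead to designated children, and call the resulting components *gadgets*. There are two kinds.

- A gadget with a labeled top node is a path on which all nodes have the same label. It has one *slot*, whose *chain* is that path.
- A gadget with a mixed top node begins with a path of mixed nodes. This path either ends at a leaf or forks into two labeled paths. The gadget has two slots. Their chains are its two top-to-leaf paths, which coincide if there is no fork.

Each labeled node therefore belongs to the chain of one slot, and each mixed node to the chains of two slots.

### 2.2 The Token Placement Problem

There are $K$ *tokens*: $\beta_g$ of type $g$ for each group $g$, and $F$ *free* tokens. A free token *fits* every node. A token of type $g$ fits the nodes with label $g$ and the mixed nodes that contain a point of $X_g$.

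A *placement* puts at most one token in each slot and uses each token at most once, with two qualifications.

1. The two slots of a gadget may not hold tokens of the same group.
2. One free token may be *shared* by both slots of a gadget. In the second slot it then fits only mixed nodes.

The *penalty* of a slot is the total weight of the nodes on its chain that its token does not fit. An empty slot pays for its whole chain. The penalty of a placement is the sum over all slots.

The next three lemmas are proved in Appendices A, B and C.

**Lemma 3.** *For some cutoff $\tau$ there is a placement of penalty at most $100B/\delta$.*

**Lemma 4.** *If a placement of finite penalty exists, then one of at most twice the minimum penalty can be found in randomized polynomial time, with failure probability at most $2^{-2n}$.*

**Lemma 5.** *From a placement of finite penalty $W$ one can construct, in polynomial time, a $(\frac12,\boldsymbol\beta)$-fair clustering of cost at most $3W/\delta$ in which every center belongs to its cluster.*

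### 2.3 The Algorithm

**Algorithm 1 (Fair clustering from a hierarchy).**

*Input:* the instance and a hierarchy.

1. For each labeling produced by a cutoff $\tau\in[\frac12+\frac\delta3,\frac12+\frac{2\delta}3]$:
   - form the classes, gadgets and slots;
   - search for a placement using Lemma 4;
   - if one of finite penalty is found, convert it to a clustering using Lemma 5.
2. Return the cheapest clustering found.

The labeling changes only when $\tau$ passes one of the values $\varphi(v)$, so there are polynomially many iterations. For the cutoff of Lemma 3, the cost is at most $(3/\delta)\cdot2\cdot100B/\delta$. This proves Theorem 2.

## 3 Building the Hierarchy

It remains to find a hierarchy whose defect is small compared with the cost of $\mathcal C^*$.

### 3.1 Random Hierarchies for $k$-Medians

For $p=1$, a random tree embedding suffices. The proof is in Appendix D.

**Lemma 6.** *For $k$-medians on points that occupy at most $N\ge2$ distinct locations, one can sample in polynomial time a hierarchy with $\mathbb E[B]=O(\delta^{-1}\log N)\cdot\mathrm{cost}(\mathcal C^*)$.*

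### 3.2 Small-Boundary Hierarchies for $k$-Means

The same argument does not work for $p=2$. A random partition at scale $\ell$ may separate two points at distance $r\ll\ell$ with probability about $r/\ell$, and the separation then costs $\ell^2$.

However, a node remains good when only a small fraction of its points are affected. It is therefore enough that every node have a small boundary relative to its own size. The following lemma, proved in Appendix E, provides this.

**Lemma 7.** *For $0<\varepsilon<1$ there is a number $\Lambda=O(\varepsilon^{-2}\log n)$, with $\Lambda\ge2$, for which the following holds. Given $r>0$ and a partition of $\mathcal X$ into sets of diameter at most $r$, one can find in polynomial time a coarser partition in which every part $v$ has diameter at most $\Lambda r$ and satisfies*
$$|\{x\in v:\ d(x,\mathcal X\setminus v)\le r\}|\le\varepsilon|v| .$$

Applying this lemma at successive scales gives the hierarchy.

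**Lemma 8.** *For $k$-means one can construct in deterministic polynomial time a hierarchy with $B=O(\delta^{-9}\log^4n)\cdot\mathrm{cost}(\mathcal C^*)$.*

Appendix F proves Lemma 8 and completes the proof of Theorem 1.

## 4 Hardness Results

We now compare an output threshold $\alpha'$ with a benchmark threshold $\alpha$. The following theorem holds for both objectives and is proved in Appendix G.

**Theorem 9.** *Fix $0<\alpha'\le\alpha\le1$. In each case below, it is NP-hard to distinguish $\mathrm{OPT}_\alpha=0$ from $\mathrm{OPT}_{\alpha'}>0$, even for points on a line and quotas in $\{0,1\}$.*

- *(a) The groups are disjoint and $\frac12<\alpha'\le\alpha\le\frac34$.*
- *(b) The groups are disjoint and $\alpha'=\alpha=\frac12$.*
- *(c) The groups are disjoint and $\alpha\le\frac13$.*
- *(d) The groups may overlap.*

An algorithm with any finite ratio must return a clustering of cost zero when $\mathrm{OPT}_\alpha=0$, and its output can be checked. Theorems 1 and 9 therefore give a dichotomy.

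**Corollary 10.** *Assume $\mathrm{NP}\ne\mathrm{RP}$, fix $\frac12\le\alpha'\le\alpha\le\frac34$, and allow any number of disjoint groups. A randomized polynomial-time algorithm can find an $(\alpha',\boldsymbol\beta)$-fair clustering within a finite factor of $\mathrm{OPT}_\alpha$ if and only if $\alpha'=\frac12<\alpha$. The factor may depend on the input size.*

## 5 Conclusion

For disjoint groups and a fixed majority threshold, lowering the threshold to one half makes minimum representation clustering approximable within a polylogarithmic factor. No seat is lost and no cluster is added. For $\alpha\le3/4$, no smaller concession on the threshold suffices unless $\mathrm{NP}=\mathrm{RP}$.

The result is theoretical. The constants are large, and the algorithm relies on small clusters being allowed. It remains open whether a constant ratio is possible, and what can be achieved under bounds on cluster sizes. The best output threshold is also open for $\frac13<\alpha\le\frac12$ and for $\alpha>\frac34$.

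## A Proof of Lemma 3

For each $g$, assign type $g$ to $\beta_g$ of its $\alpha$-seats in $\mathcal C^*$. Call the other $F$ clusters free. We identify these $K$ clusters with the tokens.

A *kit* for a labeled node is one token that fits it. A kit for a mixed node is either one free token, or two tokens that fit it and do not belong to the same group.

**Good nodes have kits.** The *hosts* of a cluster of type $g$ are its points in $X_g$. The hosts of a free cluster are all its points. A cluster is *housed* in $v$ if more than half of its hosts lie in $v$. No cluster is housed in two disjoint nodes.

Let $v$ be good, with $Y$ as in Definition 3. A cluster in $Y$ that is not housed in $v$ has at least a quarter of its points outside $v$. Such clusters have total size at most $4\eta|v|$. Since $|Y|\ge(1-\eta)|v|$, the clusters of $Y$ housed in $v$ have total size at least $(1-5\eta)|v|$.

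If one of them is free, it is a kit. Otherwise the number of their hosts inside $v$ is at least
$$\alpha(1-5\eta)|v|-\eta|v|\ \ge\ (\alpha-6\eta)|v|\ =\ \left(\tfrac12+0.7\delta\right)|v|\ >\ \tau|v| .$$
If $v$ has label $g$, the other groups have fewer than $\tau|v|$ points in $v$, so some housed cluster has type $g$. If $v$ is mixed, no single group has $\tau|v|$ points in $v$. So two housed clusters have different types, and both have hosts in $v$.

Thus every good node has a kit of clusters housed in it.

**Choosing the cutoff.** Call a non-leaf node *fragile* if one of its classes contains only bad nodes. Let $b(v)$ be the total size of the bad children of $v$. This number does not depend on $\tau$, and $\sum_vb(v)\lambda_v=B$.

By (2), a fragile node satisfies $|\varphi(v)-\tau|\le4b(v)/|v|$. If $\tau$ is uniform in its interval of length $\delta/3$, this has probability at most $24b(v)/(\delta|v|)$. Hence we can fix $\tau$ so that
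$$\sum_{v\text{ fragile}}|v|\lambda_v\le 24B/\delta. \tag{3}$$

**Passing kits upward.** Declare the root *active*. An active node is *terminal* if it is a leaf or is fragile. The good children of each active nonterminal node are active. The terminals are good and pairwise disjoint, so they have pairwise disjoint kits $\kappa(v)$.

Let $v$ be active and nonterminal. Each of its classes contains an active child. From each class *choose* the designated child if it is active. Otherwise choose any active child of that class and call it a *substitute*. Let $\kappa(v)$ be the union of the kits of the chosen children.

By induction, $\kappa(v)$ is a kit for $v$. If $v$ has one class, this is immediate. If it has two, the chosen children have different labels and each contributes one token. Both tokens fit $v$, and they do not belong to the same group.

**The placement.** An active designated child is always chosen. So an active node that is not chosen is the top of a gadget. For each such node $u$, place $\kappa(u)$ in its gadget as follows.

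- If $u$ is labeled, put the token in the only slot.
- If $u$ is mixed and $\kappa(u)$ is one free token, share it.
- Otherwise put one token in each slot. If the gadget forks at an active nonterminal node, the token from each class of that node goes to the slot whose chain contains the designated child of that class.

Leave all other slots empty. Each token moves upward only until it reaches a node that is not chosen, so it is placed at most once.

Consider a gadget that received tokens. Each of its active nodes other than the top is chosen by its parent. Hence every active mixed node $v$ in it has $\kappa(v)=\kappa(u)$. For every active labeled node $v$ in it, $\kappa(v)$ is the token in the slot of $v$. If a token is shared, the gadget has no active nonterminal fork and hence no active labeled node. So no active node of this gadget contributes to the penalty.

Every node that does contribute therefore falls into one of three families.

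1. *Proper descendants of fragile nodes.* By (1) and (3), these weigh at most $48B/\delta$.
2. *Bad nodes and their descendants.* By (1), these weigh at most $2B$.
3. *Substitutes and their descendants.* A substitute weighs no more than the designated child of its class, which is bad. Different substitutes correspond to different designated children, so these nodes weigh at most $2B$.

Each node contributes to at most two slots. The penalty is at most $96B/\delta+8B\le100B/\delta$. ∎

## B Proof of Lemma 4

We use the following result of [18]. Given a graph with some edges colored red and an integer $a$, a randomized polynomial-time algorithm finds a perfect matching with exactly $a$ red edges with probability at least $1/2$, if one exists.

This extends to a prescribed total weight when the edge weights are polynomially bounded nonnegative integers. To see this, replace an edge of weight $j\ge1$ by a path of $2j-1$ edges whose odd-numbered edges are red.

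**The graph.** Create a vertex for every slot and for every token that is not free. Then add the following.

- For each gadget $\Gamma$ and group $g$, add adjacent vertices $a_{\Gamma g}$ and $b_{\Gamma g}$. Join $b_{\Gamma g}$ to all tokens of type $g$. Join $a_{\Gamma g}$ to each slot of $\Gamma$, with weight equal to the penalty of a type-$g$ token in that slot.
- Give each slot two new *auxiliary* neighbors. The edge to the first has the penalty of leaving the slot empty. The edge to the second is *marked* and represents an unshared free token.
- Join the two slots of each two-slot gadget by a marked edge, weighted by the penalty of sharing a free token.

All other weights are zero, and edges of infinite weight are deleted. Add one more auxiliary vertex if the number of vertices is odd. Finally, join all token and auxiliary vertices to one another by unmarked edges of weight zero.

In a perfect matching, $a_{\Gamma g}$ is matched to a slot exactly when $b_{\Gamma g}$ is matched to a token. So a gadget receives at most one token from each group. A perfect matching with at most $F$ marked edges thus gives a placement whose penalty is the weight of the matching.

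Conversely, a placement of finite penalty gives such a matching. The unused token and auxiliary vertices are even in number and can be paired with one another.

**Solving the matching problem.** Let the graph have $N$ vertices. Guess the largest edge weight $\omega$ in an optimal matching, and delete all heavier edges. If $\omega>0$, round each weight up to a multiple of $\omega/N$. This adds at most $\omega$ to the weight of any matching, and $\omega$ is at most the optimum. After scaling, each edge $e$ has an integer weight $j_e\in[0,N]$. If $\omega=0$, put $j_e=0$.

Give $e$ the combined weight $(N+1)j_e$, plus one if it is marked. The combined weight of a matching determines both its rounded weight and its number of marked edges. Apply the algorithm of [18] to every guess $\omega$ and every possible combined weight, repeating each call $2n$ times. Among the matchings found with at most $F$ marked edges, return one of least original weight. ∎

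## C Proof of Lemma 5

Call a node *served* if every slot whose chain contains it holds a token that fits it. The unserved nodes have total weight at most $W$. In particular, the root is served.

**Choosing hubs.** Let $s(v)$ be the fraction of the points of $v$ that lie in unserved children, with $s(v)=0$ at leaves. Then
$$\sum_vs(v)|v|\lambda_v\le W. \tag{4}$$
Let $\rho(v)$ be the sum of $s$ over $v$ and its ancestors.

Fix $\gamma\in(0,\delta/2]$ and descend from the root. On reaching $v$, stop and call $v$ a *hub* if it is a leaf or if $\rho(v)>\gamma$. Otherwise call $v$ *open* and continue to its served children. The hubs are served and pairwise disjoint. A point in no hub lies in an unserved child of a unique open node $v$, and we call it a *stray at $v$*.

A non-leaf node $v$ can be a hub only if $\rho(v)-s(v)\le\gamma<\rho(v)$. For uniform $\gamma$, this has probability at most $2s(v)/\delta$. By (4), some $\gamma$ satisfies
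$$\sum_{u\text{ a hub}}|u|\lambda_u\le2W/\delta. \tag{5}$$
We find such a $\gamma$ by trying each of its possible positions among the values $\rho(v)$.

**Assigning the strays.** We claim that an open node $v$ contains at most $(\gamma-\rho(v)+s(v))|v|$ strays. By induction, an open child $u$ contains at most $(\gamma-\rho(v))|u|$ strays. A child that is a hub contains none. The unserved children contain $s(v)|v|$ points. Since $\gamma\ge\rho(v)$, adding these bounds proves the claim.

Thus $v$ contains at most $\gamma|v|$ strays. Their number is at most $\gamma/(1-\gamma)\le2\delta/3$ times the total size of the hubs below $v$.

Give a mixed hub unlimited capacity. Give a hub $u$ with label $g$ the integer capacity
$$|u\cap X_g|-|u\setminus X_g|\ \ge\ (2\tau-1)|u|\ \ge\ \tfrac{2\delta}3|u| .$$
Process the open nodes from the bottom up. At $v$, assign each stray at $v$ to a hub below $v$ that has capacity left. This is always possible: those hubs have so far received only strays contained in $v$, and their total capacity suffices for all such strays.

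Let $u^+$ denote hub $u$ together with its assigned strays. If $u$ has label $g$, then $g$ forms at least half of $u^+$.

**Forming clusters.** Each hub uses tokens from the slots whose chains contain it.

- If one of these tokens is free, use it and make $u^+$ an *unreserved* cluster.
- Otherwise, if $u$ has label $g$, use its type-$g$ token and make $u^+$ a cluster *reserved for $g$*.
- Otherwise $u$ is mixed and has tokens of different types $g$ and $h$, both of which occur in $u$. Use both tokens. Take one point of $u\cap X_g$ and one of $u\cap X_h$ to form a *pair*, which is a $\frac12$-seat of both groups. The rest of $u^+$ becomes an unreserved cluster.

Empty clusters are discarded throughout.

No token is used twice. Indeed, two hubs in the same gadget lie on different labeled branches and use different slots, and a shared token does not fit the second branch.

Count reserved clusters and pairs as seats. Then there are at most as many clusters as used tokens, and each group has as many seats as used tokens of its type.

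**Completing the quotas.** While some group $g$ has fewer than $\beta_g$ seats, do the following.

- If a point of $X_g$ lies in an unreserved cluster, or in a cluster reserved for another group, detach it as a singleton reserved for $g$.
- Otherwise all of $X_g$ lies in the seats of $g$. Since $|X_g|\ge\beta_g$, some cluster reserved for $g$ has at least two points of $X_g$. Detach one of them, together with one point outside $X_g$ if the cluster has any. Reserve both parts for $g$.

Each step adds a $\frac12$-seat for $g$, preserves all other counted seats, and adds at most one cluster. At the end all quotas are met, and there are at most $F+\sum_g\beta_g=K$ clusters.

While there are fewer than $K\le n$ clusters, split a cluster with at least two points. A pair splits into two reserved singletons. An unreserved cluster gives up any point. A cluster reserved for $g$ gives up a point outside $X_g$ if it has one, and any point otherwise. No seat is lost.

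**Cost.** Let $v(x)$ be the hub containing $x$, or the node at which $x$ is a stray. Every final cluster is contained in some $u^+$. The nodes $v(x)$ of its members therefore lie on the path from $u$ to the root.

Take as center a member $c$ for which $v(c)$ is lowest. For every member $x$, both $x$ and $c$ lie in $v(x)$, so $d(x,c)^p\le\lambda_{v(x)}$. By (4) and (5), the total cost is at most $W+2W/\delta\le3W/\delta$. ∎

## D Proof of Lemma 6

The result of [12], applied to the distinct locations, samples in polynomial time a hierarchy as in Definition 2 with $p=1$ such that
$$\mathbb E[\lambda_{\mathrm{lca}(x,y)}]=O(\log N)\,d(x,y)\qquad\text{for all }x,y.$$
Here $\mathrm{lca}(x,y)$ is the lowest node containing both points.

Let $c(x)\in\mathcal X$ be the center of $x$ in $\mathcal C^*$. Let $Y_v$ be the union of the clusters whose centers lie in $v$. Then $x\in Y_v\triangle v$ exactly when $v$ contains one of $x$ and $c(x)$ but not the other. Such nodes form two paths below $\mathrm{lca}(x,c(x))$. A bad node has $|v|<|Y_v\triangle v|/\eta$, so
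$$B\le\frac1\eta\sum_x\ \sum_{v:\,x\in Y_v\triangle v}\lambda_{\mathrm{parent}(v)}\le\frac4\eta\sum_x\lambda_{\mathrm{lca}(x,c(x))}.$$
Taking expectations proves the lemma. ∎

## E Proof of Lemma 7

Form a graph whose vertices are the given sets, with two sets adjacent if they contain points at distance at most $r$. In this proof, distances between vertices are hop distances in this graph. For a set $S$ of vertices, $|S|$ denotes its *size*, the number of data points it contains. A vertex of $S$ is *exposed* if it has a neighbor outside $S$.

Put $\theta=\varepsilon/10$ and $h=4\lceil\log_{1+\theta^2/2}n\rceil$. We partition the vertices into sets $S$ whose exposed vertices have size at most $\varepsilon|S|$, and in which any two vertices are within distance $8h+8$. This proves the lemma with $\Lambda=16h+17$.

**Packing tiles.** We maintain disjoint vertex sets called *tiles*, initially none. Let $U$ be the set of vertices in no tile. Every tile $P$ satisfies three conditions.

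1. Any two vertices of $P$ are within distance $2h+2$.
2. The exposed vertices of $P$ have size at most $2\theta|P|$.
3. The vertices of $U$ adjacent to $P$ have size at most $\theta^2|P|$.

These conditions remain true when $U$ shrinks.

Use maximum flow to test whether the size of every vertex of $U$ can be distributed fractionally among the tiles within distance $h+1$ of it, with each tile $P$ receiving at most $4\theta|P|$. If so, stop. Otherwise a minimum cut gives a nonempty $T\subseteq U$ with
$$|T|>4\theta\sum_{P:\ \mathrm{dist}(P,T)\le h+1}|P|. \tag{6}$$
We use $T$ to find another tile.

Start with $R=U$. While $R$ contains a vertex $x\in T$, let $S_j$ be the set of vertices of $R$ within distance $j$ of $x$. Sizes lie between $1$ and $n$, so some $j\le h$ satisfies
$$|S_{j+4}|\le(1+\theta^2/2)|S_j|.$$
Record $S_j$ as a *core* and delete $S_{j+4}$ from $R$.

Distinct cores are at distance at least five. Let $Z$ be their total size. The deleted vertices outside the cores have size at most $\theta^2Z/2$. All of $T$ is deleted, so $|T|\le2Z$.

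For a core $Q$, let $e(Q)$ be the size of the vertices of $U\setminus Q$ within distance two of $Q$. Each such vertex has been deleted, lies in no core, and is counted for only one core. Hence
$$\sum_Qe(Q)\le\theta^2Z/2 .$$
Let $f(Q)$ be the size of the vertices of $Q$ adjacent to an existing tile. Every such tile is within distance $h+1$ of $T$. Condition 3 and (6) give
$$\sum_Qf(Q)<\theta|T|/4\le\theta Z/2 .$$
Consequently $\sum_Q\big(e(Q)/\theta^2+f(Q)/\theta\big)<Z$. So some core satisfies both $e(Q)\le\theta^2|Q|$ and $f(Q)\le\theta|Q|$.

Let $P$ consist of this core and its neighbors in $U$. Condition 1 holds by construction. The exposed vertices of $P$ have size at most $e(Q)+f(Q)$, which gives condition 2. Its neighbors in $U\setminus P$ have size at most $e(Q)$, which gives condition 3.

Add $P$ as a tile and repeat the flow test. Since $U$ shrinks each time, the test succeeds after at most $n$ tiles have been added.

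**Rounding the assignment.** Cancel cycles in the fractional assignment, preserving all totals, until its support is a bipartite forest on $U$ and the tiles. Root each component at a tile. Each $y\in U$ now has one parent tile and possibly some child tiles.

If at least half of $y$ is assigned to its parent, merge $y$ with its parent. Otherwise merge $y$ with all its children. Each resulting set $S$ consists of either one tile, or one vertex of $U$ with its child tiles, together with vertices of $U$ that were merged with their parents.

In the second case, every vertex of $S$ is within distance $(h+1)+(2h+2)+(h+1)$ of the central vertex. In both cases, any two vertices of $S$ are within distance $8h+8$.

Every vertex of $S\cap U$ has at least half of its size assigned to tiles in $S$. Hence $|S\cap U|\le8\theta|S|$. Any other exposed vertex of $S$ is exposed in its own tile. The exposed vertices of $S$ therefore have size at most $10\theta|S|=\varepsilon|S|$. ∎

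## F Proofs of Lemma 8 and Theorem 1

**Proof of Lemma 8.** If all points coincide, use a hierarchy with one node. Otherwise take $\Lambda=O(\delta^{-2}\log n)$ from Lemma 7 with $\varepsilon=\eta/2$. Let $r_1$ be the smallest positive distance, and put $r_i=\Lambda^{i-1}r_1$ for $i\ge0$.

Level $0$ consists of the classes of coincident points, with $\lambda=0$. For $i\ge1$, obtain level $i$ by applying Lemma 7 to level $i-1$ with $r=r_i$. Its parts have diameter at most $r_{i+1}$, and we give them $\lambda=r_{i+1}^2$.

Stop when a single part remains. This happens at the latest when $r_i$ reaches the diameter of $\mathcal X$, so the number of levels is polynomial in the input size.

Fix a level $i$ below the root. Call a point of a part $v$ *interior* if its distance from $\mathcal X\setminus v$ exceeds $r_i$. At most $\eta|v|/2$ points of $v$ are not interior. At level $0$, all points are interior.

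Let $d_x$ be the distance from $x$ to its center in $\mathcal C^*$. Let $A_i=\{x:d_x>r_i/2\}$ be the set of *far* points. Define $Y_v$ as the union of the clusters of $\mathcal C^*$ that contain an interior point of $v$ that is not far.

Two points of one cluster that are not far lie within distance $r_i$ of each other. So every point of $Y_v$ that is not far lies in $v$. It follows that the sets $Y_v$ on this level are disjoint, and that
$$|Y_v\triangle v|\le\tfrac\eta2|v|+|A_i\cap v|+|A_i\cap Y_v| .$$
A bad node therefore satisfies $|v|\le\frac2\eta(|A_i\cap v|+|A_i\cap Y_v|)$. Summing over the level, the bad nodes have total size at most $4|A_i|/\eta$.

A node on level $i$ has weight $|v|r_{i+2}^2=\Lambda^4r_i^2|v|$. Hence
$$B\le\frac{4\Lambda^4}\eta\sum_x\ \sum_{i:\,r_i<2d_x}r_i^2\le\frac{32\Lambda^4}\eta\sum_xd_x^2=O(\delta^{-9}\log^4n)\cdot\mathrm{cost}(\mathcal C^*).\qquad∎$$

**Proof of Theorem 1.** Let $\mathcal C^*$ be optimal. For $k$-means, combine Lemma 8 with Theorem 2.

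For $k$-medians, first run a constant-factor approximation for unconstrained metric $k$-median [1]. It gives a set of at most $K$ centers. Let $\pi(x)$ be the one nearest to $x$. Then
$$A:=\sum_xd(x,\pi(x))=O(\mathrm{OPT}_\alpha).$$
Move every point $x$ to $\pi(x)$, keeping its group. For any data points $x$ and $c$ we have $d(c,\pi(c))\le d(c,x)+d(x,\pi(x))$. Therefore
$$d(\pi(x),\pi(c))\le2d(x,c)+2d(x,\pi(x)).$$
So $\mathcal C^*$ costs $O(\mathrm{OPT}_\alpha)$ in the moved instance, which has at most $K$ locations.

Sample $2n$ hierarchies for the moved instance using Lemma 6. By Markov's inequality, with probability at least $1-2^{-2n}$ one of them has defect $O(\delta^{-1}\log K)\cdot\mathrm{OPT}_\alpha$. Run Algorithm 1 on each and keep the best result. With probability at least $1-2^{-n}$, its cost in the moved instance is $O(\delta^{-3}\log K)\cdot\mathrm{OPT}_\alpha$.

Return the points to their original positions while leaving the centers in place. This adds at most $A$ to the cost. Then replace each center by the nearest member of its cluster, which at most doubles the cost. Neither step affects fairness. ∎

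## G Proof of Theorem 9

We reduce from Exact Cover by 3-Sets, which is NP-complete [13]. The input is a family of triples $S_1,\dots,S_L$ in a universe of $3q$ elements, with $L\ge q$. The question is whether $q$ of the triples cover the universe.

The version with sets of size four and $4q$ elements is also NP-complete. To see this, add $q$ new elements and extend every triple by each of them in turn.

Each element becomes a group with quota one. One further group, the *fillers*, has quota zero. The points for $S_j$ are placed at coordinate $j$ on the line. A clustering has cost zero exactly when every cluster lies at one location and is centered there.

**(a)** At location $j$, put three points from each group in $S_j$ and three fillers. Set $K=L+2q$.

Given an exact cover, split each chosen location into three clusters, each consisting of three points of one group and one filler. Keep every other location whole. This gives $K$ clusters of total cost zero, and every element has a $\frac34$-seat.

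Conversely, take an $(\alpha',\boldsymbol\beta)$-fair clustering of cost zero and select one seat for each element. The $3q$ selected clusters are distinct because $\alpha'>\frac12$. Only $L-q$ other clusters remain, so at least $q$ locations are covered entirely by selected seats.

A selected seat has at most three members of its group, and hence at most five points. Each of these locations has twelve points, so it contains the selected seats of all three of its elements. The corresponding triples are pairwise disjoint and form an exact cover.

**(b), (c), (d)** Set $K=L+q$ and build location $j$ as follows.

- For (b), use sets of size four, and put one point from each group in $S_j$.
- For (c), put one point from each of the three groups in $S_j$, and $\lceil1/\alpha'\rceil$ fillers.
- For (d), put one point that belongs to all three groups in $S_j$, and $\lceil1/\alpha'\rceil$ fillers.

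Given an exact cover, split each chosen location into two clusters and keep the others whole. In (b), use two pairs. In (c) and (d), separate the fillers from the rest. Every element obtains an $\alpha$-seat, and the cost is zero.

Conversely, a clustering of cost zero splits at most $q$ locations. An unsplit location is not an $\alpha'$-seat of any element. So if the clustering is $(\alpha',\boldsymbol\beta)$-fair, the sets at the split locations cover the universe, and they form an exact cover. ∎
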